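\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\cube}{\{0,1\}^n}
\newcommand{\pmo}{\{-1,1\}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\opt}{\mathrm{opt}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\Tr}{Tr}

\title{Learning approximately Fourier-sparse functions from quantum examples, optimally and in polynomial time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show how to find a nearly best $k$-term Fourier approximation of an \emph{arbitrary} Boolean function from few uniform quantum examples. If the best approximation has squared error $\opt$, we reach $(1+\gamma)\opt+\eps$ with $O(k\log(1/\eps)/\gamma^2)$ examples, in polynomial time. Standard Fourier sampling needs about $k/\eps$ examples. Our bound is optimal for constant $\gamma$, and it is optimal in all three parameters when $k^{-O(1)}\le\eps\le\gamma^2/(4k)$.

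As a consequence, a $k$-Fourier-sparse Boolean function can be learned exactly, in polynomial time, from $O(k\log k)$ quantum examples of an adversarially corrupted truth table. The corruption may come arbitrarily close to the unique-decoding radius. The earlier bounds, $O(k^{1.5}(\log k)^2)$ (Arunachalam, Chakraborty, Lee, Paraashar and de Wolf, Quantum 2021) and $O(k(\log k)^2/\log\log k)$ (Ye, 2026), are for uncorrupted targets and come from learners with superpolynomial running time.
\end{abstract}

\section{Introduction}

\subsection{Learning from quantum examples}

A classical learner for an unknown $f:\cube\to\pmo$ receives pairs $(x,f(x))$ with $x$ uniformly random. In the model of Bshouty and Jackson~\cite{BJ} the learner instead receives \emph{uniform quantum examples}, which are copies of
\[
\frac{1}{\sqrt{2^n}}\sum_{x\in\cube}\ket{x,f(x)}.
\]
A copy can be turned into a classical example. It can also be used for \emph{Fourier sampling}~\cite{BV}, which produces an index $S$ with probability $\widehat f(S)^2$. The learner is thus shown where the Fourier weight of $f$ lies, and for many concept classes its sample complexity no longer depends on~$n$. See~\cite{AdW} for a survey.

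\subsection{Exact learning of sparse functions}

A function is \emph{$k$-Fourier-sparse} if at most $k$ of its Fourier coefficients are non-zero. Identifying such a Boolean function takes $\widetilde\Theta(nk)$ classical examples~\cite{HR}. Arunachalam, Chakraborty, Lee, Paraashar and de Wolf~\cite{ACLPW} proved that $O(k^{1.5}(\log k)^2)$ quantum examples suffice and that $\Omega(k\log k)$ are necessary. They conjectured an upper bound of $k\cdot\mathrm{polylog}(k)$, and Ye~\cite{Ye} recently proved this with $O(k(\log k)^2/\log\log k)$ examples.

These results have two limitations. The first is running time. The learner of~\cite{ACLPW} searches among sparse functions of $O(\sqrt k\log k)$ variables, and Ye's learner solves a linear program with $k^{O(\log k/\log\log k)}$ variables.\footnote{With other parameters, Ye's method runs in polynomial time and uses $O(k^{1+\alpha})$ examples, for any fixed $\alpha>0$.} The second is that the target has to be exactly sparse. Exact sparsity is fragile: changing one entry of the truth table leaves at least $2^n-k$ non-zero coefficients.

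\subsection{Learning without a sparsity promise}

We remove both limitations. For any Boolean $f$, let $\opt_k(f)$ be the least value of $\|f-p\|^2=\E_x[(f(x)-p(x))^2]$ over real-valued $k$-Fourier-sparse $p$. In Section~\ref{sec:main} we give a polynomial-time learner that outputs a $k$-Fourier-sparse $p$ with
\[
\E\|f-p\|^2\le(1+\gamma)\,\opt_k(f)+\eps
\qquad\text{from}\qquad
O\!\left(\frac{k\log(1/\eps)}{\gamma^2}\right)\text{ quantum examples.}
\]
Every example is measured qubit by qubit, in a basis chosen in advance. We also show that $\Omega(k\log(1/\eps))$ examples are necessary, and that $\Omega(k\log k/\gamma^2)$ are necessary when $\eps\le\gamma^2/(4k)$ and $n$ is large.

The methods we know of for this problem are all polynomial in $1/\eps$. The standard one keeps the indices it has sampled, and can need about $k/\eps$ Fourier samples before the missed coefficients have weight below $\eps$. Caro et al.~\cite{Caro} give agnostic learners for Fourier-sparse functions along these lines. Sen's tomography algorithm for $k$-sparse states~\cite{Sen} uses $\widetilde O(k/\eps)$ copies. For constant $\gamma$, our dependence on $\eps$ is exponentially better.

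Exact learning corresponds to $\eps\approx1/k$. In Section~\ref{sec:exact} we recover a $k$-Fourier-sparse Boolean function in time $\poly(n,k)$ from $O(k\log k)$ quantum examples, even if an adversary has first changed a $0.49/k$ fraction of its values. The constant $0.49$ can be replaced by any constant below $1/2$, and not by $1/2$.

Our proof starts from an idea of Ye~\cite{Ye}: if $S$ is a Fourier sample, then $\chi_S(x)/\widehat f(S)$ is an unbiased estimate of $f(x)$. In~\cite{Ye} this estimate occurs only in the analysis, since its weights are unknown. We regularize it so that it works for every $f$, and then \emph{learn} it. A good hypothesis gives good coefficient estimates. These give a starting point and a norm in which the perceptron algorithm halves the error with only $O(k)$ classical examples. Repeating this reaches error $O(\opt_k(f)+\eps)$. To bring the constant down to $1+\gamma$, we build an explicit model of the set where the hypothesis errs, and search the spectrum of that model for the missing indices.

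Several other ingredients have precedents. The regularized count in Eq.~\eqref{eq:dof} is the ``degrees of freedom'' of random-feature methods~\cite{Bach}. Such methods are known to reach exponentially small classification error under margin conditions~\cite{YNS,YS}, when the kernel is given to the learner. Our reweighting is in the spirit of iteratively reweighted least squares~\cite{DDFG}. Modelling a set by boosting is in the spirit of~\cite{TTV}, and we use the multiplicative update of~\cite{CMS}. The last step, taking medians and keeping the $k$ largest estimates, is standard in sparse recovery~\cite{CCF}.

\section{Preliminaries}

\paragraph{Notation.} We write $[m]=\{1,\dots,m\}$ and $z_+=\max(z,0)$, and set $\sign(0)=1$. The logarithm $\log$ is binary. The symbol $\E_x$ averages over uniform $x\in\cube$, and $\dist(f,h)=\Pr_x[f(x)\ne h(x)]$. For functions, $\|q\|^2=\E_x[q(x)^2]$. For vectors, $\|\cdot\|$ is the Euclidean norm. Throughout, $1\le k\le2^n$ and $k_0=2^{\lfloor\log k\rfloor}$.

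\paragraph{Fourier analysis.} For $S\in\cube$, let $\chi_S(x)=(-1)^{S\cdot x}$ and $\widehat q(S)=\E_x[q(x)\chi_S(x)]$. Then $q=\sum_S\widehat q(S)\chi_S$ and $\|q\|^2=\sum_S\widehat q(S)^2$. In particular, $\opt_k(f)$ is the sum of all squared coefficients of $f$ except the $k$ largest. We use three known results.

\begin{lemma}[\cite{BV,BJ}; see {\cite[Lemma~4]{ACLPW}}]\label{lem:sample}
Encode the label of a quantum example as the bit $(1-f(x))/2$, and measure all qubits in the Hadamard basis. The label qubit gives $1$ with probability $1/2$. Conditioned on this, the other qubits give $S$ with probability $\widehat f(S)^2$.
\end{lemma}

\begin{lemma}[\cite{GL,KM}]\label{lem:GL}
Given $\theta,\eta\in(0,1)$ and the ability to evaluate $q:\cube\to[-1,1]$, one can compute in randomized time $\poly(n,1/\theta,\log(1/\eta))$ a list of at most $4/\theta^2$ indices that, with probability at least $1-\eta$, contains every $S$ with $|\widehat q(S)|\ge\theta$.
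\end{lemma}

Lemma~\ref{lem:GL} is often stated for Boolean $q$, as in~\cite[Section~3.5]{OD}, but its proof uses only $|q|\le1$. We apply it only to functions that the learner has built itself.

\begin{lemma}[\cite{GOSSW}; see {\cite[Lemma~1]{ACLPW}}]\label{lem:gran}
If $k\ge2$ and $c:\cube\to\pmo$ is $k$-Fourier-sparse, then every $\widehat c(S)$ is an integer multiple of $2/k_0$.
\end{lemma}

\paragraph{Probability.} Let $\bar X$ be the average of $T$ independent copies of $X$, where $|X-\E X|\le B$ and $\mathrm{Var}(X)\le v$. Bernstein's inequality states that
\[
\Pr\big[|\bar X-\E X|\ge s\big]\le2\exp\left(-\frac{Ts^2}{2v+2Bs/3}\right).
\]

\paragraph{The perceptron.} Let $\Phi:\cube\to\R^T$ satisfy $\|\Phi(x)\|^2\le R$ for all $x$, and let $v_1\in\R^T$. The perceptron reads $m$ classical examples $(x_t,f(x_t))$. Its $t$th hypothesis is $h_t(x)=\sign\langle v_t,\Phi(x)\rangle$. If $h_t(x_t)\ne f(x_t)$ it sets $v_{t+1}=v_t+f(x_t)\Phi(x_t)/R$, and otherwise $v_{t+1}=v_t$. It outputs $h_t$ for a uniformly random $t\in[m]$. The following bound is standard (cf.~\cite{FS}).

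\begin{lemma}\label{lem:perc}
For every fixed $v^*\in\R^T$, the output $h$ satisfies
\[
\E[\dist(f,h)]\le\frac{R\|v_1-v^*\|^2}{m}+2\,\E_x\big[(1-f(x)\langle v^*,\Phi(x)\rangle)_+\big].
\]
\end{lemma}

\begin{proof}
Put $\xi_t=(1-f(x_t)\langle v^*,\Phi(x_t)\rangle)_+$. At a mistake we have $f(x_t)\langle v_t,\Phi(x_t)\rangle\le0$, so
\[
\|v_t-v^*\|^2-\|v_{t+1}-v^*\|^2\ge\frac2Rf(x_t)\langle v^*-v_t,\Phi(x_t)\rangle-\frac1R\ge\frac{1-2\xi_t}{R}.
\]
Hence there are at most $R\|v_1-v^*\|^2+2\sum_t\xi_t$ mistakes. Since $x_t$ is independent of $h_t$, the expected number of mistakes is $\sum_t\E[\dist(f,h_t)]$. Divide by $m$.
\end{proof}

\section{Learning the best $k$-Fourier-sparse approximation}\label{sec:main}

Our main theorem is proved in Section~\ref{sec:upper}. Its expectation is over the measurement outcomes and the learner's coins.

\begin{theorem}\label{thm:main}
There is a learner that, given $n$, $k$, $\gamma\in(0,1]$, $\eps\in(0,1/2]$ and $O(k\log(1/\eps)/\gamma^2)$ uniform quantum examples of an arbitrary $f:\cube\to\pmo$, outputs the Fourier expansion of a $k$-Fourier-sparse $p:\cube\to\R$ with
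\begin{equation}\label{eq:goal}
\E\|f-p\|^2\le(1+\gamma)\,\opt_k(f)+\eps.
\end{equation}
It measures each example non-adaptively in the computational or the Hadamard basis, and then runs in classical time $\poly(n,k,1/\gamma,1/\eps)$.
\end{theorem}

The excess $\|f-p\|^2-\opt_k(f)$ is never negative. So if we divide $\gamma$ and $\eps$ by $3$, Markov's inequality gives the same error bound with probability at least $2/3$. A Boolean hypothesis comes for free, because $\dist(f,\sign p)\le\|f-p\|^2$.

The next theorem, proved in Section~\ref{sec:lower}, allows arbitrary joint measurements and unlimited time.

\begin{theorem}\label{thm:lower}
Let $k\ge2$ and $\gamma\in(0,1]$. Suppose a learner uses $T$ uniform quantum examples and outputs a $k$-Fourier-sparse $p$ satisfying Eq.~\eqref{eq:goal}, for every Boolean $f$.
\begin{enumerate}
\item Then $T\ge\frac k8\log\frac1{4\eps}$.
\item If $\eps\le\gamma^2/(4k)$ and $n$ is large enough in terms of $k$ and $\gamma$, then $T=\Omega(k\log k/\gamma^2)$.
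\end{enumerate}
\end{theorem}

Thus Theorem~\ref{thm:main} is tight for constant $\gamma$ and all $\eps\le1/8$. For large $n$ it is also tight whenever $k^{-O(1)}\le\eps\le\gamma^2/(4k)$.

\subsection{Upper bound on learning sparse approximations}\label{sec:upper}

The learner has three phases, which use separate examples. Phase~1 finds a Boolean hypothesis whose error is $O(\opt_k(f)+\eps)$. Phase~2 produces a short list containing the important indices. Phase~3 selects $k$ of them.

Decreasing $\eps$ by a constant factor, we may assume $\eps=2^{-\ell}$ for an integer $\ell\ge4$. Write $a_S=\widehat f(S)$ and $\opt=\opt_k(f)$. Let $F$ be a set of $k$ indices with largest $|a_S|$, so that $\opt=\sum_{S\notin F}a_S^2$.

We will repeatedly use the fact that a good hypothesis makes coefficients cheap to estimate. Given a Boolean $h$ that we can evaluate, the procedure $\mathrm{Est}(h,m)$ draws $m$ fresh classical examples $(x_j,f(x_j))$ and $M=m/\eps$ unlabelled uniform points $y_j$. For each requested $S$ it returns
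\[
b_S=\frac1m\sum_{j=1}^m\big(f(x_j)-h(x_j)\big)\chi_S(x_j)+\frac1M\sum_{j=1}^Mh(y_j)\chi_S(y_j).
\]
The $y_j$ cost no examples. We have $\E[b_S]=a_S$, and adding the variances of the two averages gives
\begin{equation}\label{eq:est}
\E[(b_S-a_S)^2]\le\frac{4(\dist(f,h)+\eps)}{m}\qquad\text{for every }S.
\end{equation}

\subsubsection{Phase 1: Learning up to a constant factor}

\begin{theorem}\label{thm:phase1}
From $144k\ell$ Fourier samples and $600k\ell$ classical examples one can compute a Boolean $h$ with $\E[\dist(f,h)]\le40\,\opt+7\eps$.
\end{theorem}

Put $T=144k\ell$, $m_1=300k$ and $\tau_0=1/(2k)$. The learner draws Fourier samples $S_1,\dots,S_T$ once. It starts from the constant function $h=1$ and performs the following round $\ell$ times.
\begin{enumerate}
\item Run $\mathrm{Est}(h,m_1)$, and let $b_i$ be its estimate for $S_i$.
\item Let $\tau$ be the first of $\tau_0,2\tau_0,4\tau_0,\dots$ that satisfies
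\begin{equation}\label{eq:test}
\frac1T\sum_{i=1}^T\frac1{b_i^2+\tau^2}\le10k.
\end{equation}
\item Run the perceptron on $m_1$ fresh examples, with $R=10k$ and
\[
\Phi(x)_i=\frac{\chi_{S_i}(x)}{\sqrt{T(b_i^2+\tau^2)}},\qquad
(v_1)_i=\frac{4b_i}{\sqrt{T(b_i^2+\tau^2)}}.
\]
Replace $h$ by the output.
\end{enumerate}
Step~2 stops at the latest when $\tau\ge1$, and Eq.~\eqref{eq:test} says that $\|\Phi(x)\|^2\le R$.

We compare every round to one and the same function $w$, which the learner does not know. Define
\[
\tau_*=\max\Big(\tau_0,\sqrt{\opt/k}\Big),\qquad
\omega_S=\frac1{a_S^2+\tau_*^2},\qquad
w=\frac4T\sum_{i=1}^Ta_{S_i}\omega_{S_i}\chi_{S_i},
\]
and let $\Xi=\E_x[(1-f(x)w(x))_+]$. Treating the indices inside and outside $F$ separately, we get
\begin{equation}\label{eq:dof}
\sum_Sa_S^2\omega_S\le k+\frac{\opt}{\tau_*^2}\le2k.
\end{equation}
Call the sequence $S_1,\dots,S_T$ \emph{good} if $\frac1T\sum_i\omega_{S_i}\le4k$. The first lemma shows that $w$ has the correct sign, with a margin, on almost all inputs.

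\begin{lemma}\label{lem:witness}
The sequence is good with probability at least $1-\eps$, and $\E[\Xi]\le5\,\opt+\eps$.
\end{lemma}

\begin{proof}
Each $\omega_{S_i}$ lies in $[0,4k^2]$ and has mean at most $2k$ by Eq.~\eqref{eq:dof}, so its variance is at most $8k^3$. Bernstein's inequality with $s=2k$ bounds the probability of a sequence that is not good by $2e^{-3T/(16k)}\le\eps$.

For the second claim, $a_S^2\omega_S=1-\tau_*^2\omega_S$ gives
\[
\E[w(x)/4]=\sum_Sa_S^3\omega_S\chi_S(x)=f(x)-r(x),\qquad\text{where }\widehat r(S)=\frac{a_S\tau_*^2}{a_S^2+\tau_*^2}.
\]
Note that $|\widehat r(S)|\le\min(|a_S|,\tau_*/2)$. We can split $r=r_1+r_2$ so that
\[
\max_x|r_1(x)|\le\tfrac14\qquad\text{and}\qquad\|r_2\|^2\le\tfrac54\opt.
\]
Indeed, if $\tau_*=\tau_0$, let $r_1$ consist of the terms indexed by $F$. Then $|r_1|\le k\tau_0/2=1/4$ and $\|r_2\|^2\le\opt$. Otherwise take $r_1=0$, and use $\|r\|^2\le k\tau_*^2/4+\opt=\frac54\opt$.

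Fix $x$ and put $Y=w(x)/4-\E[w(x)/4]$. Then
\[
1-f(x)w(x)=-3+4f(x)r(x)-4f(x)Y\le(4|r_2(x)|-1)+(4|Y|-1).
\]
Since $4z-1\le4z^2$ for all real $z$, we obtain
\begin{equation}\label{eq:hinge}
(1-f(x)w(x))_+\le4r_2(x)^2+(4|Y|-1)_+.
\end{equation}
Each summand $a_{S_i}\omega_{S_i}\chi_{S_i}(x)$ has absolute value at most $1/(2\tau_*)\le k$. Its second moment is $\sum_Sa_S^4\omega_S^2\le2k$. Bernstein's inequality with $B=v=2k$ shows, for $s\ge1/4$, that
\[
\Pr[|Y|\ge s]\le2\exp\left(-\frac{Ts^2}{4k(1+s/3)}\right)\le2e^{-Ts/(18k)}=2e^{-8\ell s}.
\]
Hence $\E[(4|Y|-1)_+]\le4\int_{1/4}^\infty2e^{-8\ell s}\,ds\le\eps$. Take expectations in Eq.~\eqref{eq:hinge} and average over~$x$.
\end{proof}

The second lemma shows that a round halves the error, up to additive terms. It holds for each fixed good sequence, which is why all rounds can share the same Fourier samples.

\begin{lemma}\label{lem:round}
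Fix a good sequence and a Boolean $h$. A round started from $h$ returns an $h'$ with
\[
\E[\dist(f,h')]\le\tfrac12(\dist(f,h)+\eps)+10\,\opt+2\,\Xi.
\]
\end{lemma}

\begin{proof}
Abbreviate $a_i=a_{S_i}$, $\omega_i=\omega_{S_i}$ and $e_i=b_i-a_i$, and let $\Delta=\frac1T\sum_i\omega_ie_i^2$. By Eq.~\eqref{eq:est} and goodness,
\begin{equation}\label{eq:Delta}
\E[\Delta]\le\frac{16k}{m_1}(\dist(f,h)+\eps).
\end{equation}

We first show that the learner's $\tau$ is close to $\tau_*$:
\begin{equation}\label{eq:tau}
k(\tau-\tau_*)^2\le4(\Delta+\opt).
\end{equation}
Let $s_0=\max(\tau_*,\sqrt{\Delta/k})$ and $s\ge s_0$. From $a_i^2+s^2\le2b_i^2+2e_i^2+s^2\le2(b_i^2+s^2)(1+e_i^2/s^2)$ we get
\[
\frac1T\sum_i\frac1{b_i^2+s^2}\le\frac2T\sum_i\omega_i\Big(1+\frac{e_i^2}{s^2}\Big)\le8k+\frac{2\Delta}{s^2}\le10k.
\]
So every $s\ge s_0$ passes the test in Step~2. If $s_0=\tau_0$, then $\tau=\tau_*=\tau_0$. Otherwise $ks_0^2=\max(\opt,\Delta)$, and both $\tau$ and $\tau_*$ lie in $[0,2s_0]$. Eq.~\eqref{eq:tau} holds in both cases.

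Next let $v^*_i=4a_i\omega_i\sqrt{(b_i^2+\tau^2)/T}$, so that $\langle v^*,\Phi(x)\rangle=w(x)$. For the complex numbers $z=b_i+\mathrm{i}\tau$ and $z'=a_i+\mathrm{i}\tau_*$ we have
\[
\left(\frac{b_i}{b_i^2+\tau^2}-a_i\omega_i\right)^2
=\left(\mathrm{Re}\Big(\frac1z-\frac1{z'}\Big)\right)^2
\le\frac{|z-z'|^2}{|z|^2|z'|^2}
=\frac{\omega_i\big(e_i^2+(\tau-\tau_*)^2\big)}{b_i^2+\tau^2}.
\]
Multiply by $16(b_i^2+\tau^2)/T$ and sum over $i$. Goodness and Eq.~\eqref{eq:tau} give
\[
\|v_1-v^*\|^2\le16\big(\Delta+4k(\tau-\tau_*)^2\big)\le272(\Delta+\opt).
\]
The examples of Step~3 are independent of $\Phi$, $v_1$ and $v^*$. By Lemma~\ref{lem:perc} and Eq.~\eqref{eq:Delta},
\[
\E[\dist(f,h')]\le\frac{2720}{300}\left(\frac{16}{300}(\dist(f,h)+\eps)+\opt\right)+2\,\Xi,
\]
which implies the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:phase1}]
For a good sequence, $\ell$ applications of Lemma~\ref{lem:round} bound the expected final error by $2^{-\ell}+\eps+20\,\opt+4\,\Xi$. For any other sequence the error is at most $1$. Average over the sequence using Lemma~\ref{lem:witness}.
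\end{proof}

\subsubsection{Phase 2: Listing the important indices}

In Phases~2 and~3 we condition on the hypothesis $h$ from Phase~1. Put
\[
D=\{x:f(x)\ne h(x)\},\qquad\delta=\dist(f,h),\qquad\Lambda=\opt+\delta+\eps,\qquad m=\lceil k/\gamma^2\rceil.
\]

\begin{theorem}\label{thm:phase2}
From $h$, $m\ell$ Fourier samples and $m$ classical examples, one can compute a list $L$ with $k\le|L|\le4(\ell+2)k/\eps^2$ such that
\[
\mu:=\max_{|J|\le k}\sum_{S\in J\setminus L}a_S^2
\qquad\text{satisfies}\qquad\E[\mu]\le22\gamma\Lambda+5\eps.
\]
\end{theorem}

We have $f=h-2h\one_D$. The learner cannot evaluate $\one_D$ at points of its choice, so it builds a substitute $u$ for which $hu$ and $h\one_D$ have similar coefficients at a typical Fourier sample.

All calls to Lemma~\ref{lem:GL} use $\theta=\eps/\sqrt k$ and $\eta=\eps$. First apply that lemma to $h$, and call the list $L_0$. Draw classical examples $(x_j,f(x_j))$ for $j\in[m]$, which reveal $\one_D(x_j)$, and new Fourier samples $S_1,\dots,S_{m\ell}$. Using the same samples each time, do the following for every $\beta\in\{1,\frac12,\dots,2^{-\ell}\}$.
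\begin{enumerate}
\item Let $u_1$ be the constant function $\beta$.
\item For $t=1,\dots,m\ell$: if $S_t\in L_0$, set $u_{t+1}=u_t$. Otherwise put $\psi_t=h\chi_{S_t}$ and
\[
\tilde z_t=\frac1m\sum_{j=1}^m\one_D(x_j)\psi_t(x_j)-A_t.
\]
Here $A_t$ is the average of $m/\eps$ fresh random signs of mean $\E_x[u_t\psi_t]$; each is obtained by picking a uniform $y$ and drawing a sign of mean $u_t(y)\psi_t(y)$. Let $\alpha_t$ be the point of $[-\frac12,\frac12]$ nearest to $\tilde z_t/(4\beta)$, and set
\[
u_{t+1}(x)=\min\big(1,\,u_t(x)(1+\alpha_t\psi_t(x))\big).
\]
\item Pick $t\in[m\ell]$ uniformly and apply Lemma~\ref{lem:GL} to $hu_t$.
\end{enumerate}
Let $L$ be the union of $L_0$ and these $\ell+1$ lists, padded to size $k$ if necessary. Each $u_t$ takes values in $(0,1]$, and can be evaluated at any point by replaying the updates.

\begin{proof}[Proof of Theorem~\ref{thm:phase2}]
The bound on $|L|$ follows from Lemma~\ref{lem:GL}. Condition on a list $L_0$ for which the first call succeeded. For $S\in F\setminus L_0$ we have $a_S^2\le2\theta^2+2(a_S-\widehat h(S))^2$, and $\|f-h\|^2=4\delta$. Hence
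\begin{equation}\label{eq:W}
\sum_{S\notin L_0}a_S^2\le\opt+2\eps^2+8\delta\le8\Lambda.
\end{equation}
We analyze only the run with the smallest $\beta\ge\delta$. For this run $\beta\le\max(2\delta,\eps)\le2\Lambda$. Define
\[
z_t(S)=\E_x[(\one_D-u_t)h\chi_S],\qquad
\zeta_t(S)=\min(|z_t(S)|,\beta),\qquad
P_t=\E_x[u_t-\one_D(1+\ln u_t)].
\]
The potential $P_t$ is nonnegative, and $P_1\le\beta+\delta\ln(1/\beta)\le\beta(1+\ell\ln2)\le\beta\ell$.

Consider a step with $S_t\notin L_0$, and write $z=z_t(S_t)$, $\alpha=\alpha_t$ and $e_t=\tilde z_t-z$. Truncating at $1$ cannot increase the potential, because $u$ and $u-1-\ln u$ are both increasing for $u\ge1$. Also $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$. Therefore $P_t-P_{t+1}\ge\alpha z-\delta\alpha^2$. The choice of $\alpha$ ensures $\alpha\tilde z_t\ge4\beta\alpha^2$, and $|\alpha e_t|\le\beta\alpha^2+e_t^2/(4\beta)$. So
\[
P_t-P_{t+1}\ge2\beta\alpha^2-\frac{e_t^2}{4\beta}.
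\]
Since $4\beta|\alpha|=\min(|\tilde z_t|,2\beta)$, we have $\zeta_t(S_t)\le4\beta|\alpha|+|e_t|$. It follows that
\begin{equation}\label{eq:step}
\zeta_t(S_t)^2\le32\beta^2\alpha^2+2e_t^2\le16\beta(P_t-P_{t+1})+6e_t^2.
\end{equation}

The examples $x_j$ are independent of $S_t$, and the error of $A_t$ has mean zero given $u_t$, $S_t$ and the $x_j$. Thus $\E[e_t^2\mid S_t]\le\delta/m+\eps/m\le\Lambda/m$. Steps with $S_t\in L_0$ leave the potential unchanged. Now sum Eq.~\eqref{eq:step} over the other steps, take expectations and divide by $m\ell$. Because $S_t$ is independent of $u_t$, Eq.~\eqref{eq:W} gives, for uniformly random $t$,
\begin{equation}\label{eq:regret}
\E\Big[\sum_{S\notin L_0}a_S^2\zeta_t(S)^2\Big]\le\frac{16\beta^2}{m}+6\cdot8\Lambda\cdot\frac\Lambda m\le\frac{112\Lambda^2}{m}.
\end{equation}

Suppose that the call in Step~3 also succeeds, and let $S\notin L$. We have
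\[
a_S=\widehat h(S)-2\,\widehat{h\one_D}(S)=\widehat h(S)-2\,\widehat{hu_t}(S)-2z_t(S).
\]
The first expression gives $|a_S|\le\theta+2\beta$, and the second gives $|a_S|\le3\theta+2|z_t(S)|$. So $|a_S|\le3\theta+2\zeta_t(S)$. For every $J$ with $|J|\le k$, Cauchy--Schwarz yields
\[
\sum_{S\in J\setminus L}a_S^2\le\sum_{S\in J\setminus L}|a_S|\big(3\theta+2\zeta_t(S)\big)
\le3\eps+2\Big(k\sum_{S\notin L_0}a_S^2\zeta_t(S)^2\Big)^{1/2}.
\]
By Eq.~\eqref{eq:regret} and Jensen's inequality, the right-hand side has expectation at most $3\eps+22\gamma\Lambda$. As $\mu\le1$, failure of the two calls to Lemma~\ref{lem:GL} adds at most $2\eps$.
\end{proof}

\subsubsection{Phase 3: Selecting $k$ coefficients}

Run $\mathrm{Est}(h,m)$ independently $q=4\ell+1$ times. For $S\in L$, let $b_S$ now denote the median of the $q$ estimates, and put $e_S=b_S-a_S$. Let $K$ consist of $k$ elements of $L$ with largest $|b_S|$. The learner outputs
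\[
p=\sum_{S\in K}b_S\chi_S.
\]

\begin{lemma}\label{lem:median}
The quantity $\nu=\max_{J\subseteq L,\,|J|\le2k}\sum_{S\in J}e_S^2$ satisfies $\E[\nu]\le192\gamma^2\Lambda$.
\end{lemma}

\begin{proof}
Fix $L$, and let $\sigma^2=4\Lambda/m$ and $s\ge16$. By Eq.~\eqref{eq:est}, a single estimate has squared error above $s\sigma^2$ with probability at most $1/s$. If the median has such an error, then so do at least half of the estimates. Hence
\[
\Pr[e_S^2>s\sigma^2]\le2^qs^{-q/2}\le2^{-q}(16/s)^2.
\]
Integrating over $s\ge16$ gives $\E[(e_S^2-16\sigma^2)_+]\le16\sigma^22^{-q}$. Finally, $\nu\le32k\sigma^2+\sum_{S\in L}(e_S^2-16\sigma^2)_+$ and $|L|\le2^qk$. So $\E[\nu]\le48k\sigma^2\le192\gamma^2\Lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $K^*$ consist of $k$ elements of $L$ with largest $|a_S|$, and put $W=\sum_{S\notin K^*}a_S^2$. The set $K^*$ has at least the Fourier weight of $F\cap L$, so $W\le\opt+\mu$. The sets $A=K^*\setminus K$ and $B=K\setminus K^*$ have the same size. Using subscripts for restrictions of vectors, the choice of $K$ gives $\|b_A\|\le\|b_B\|$. Therefore
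\[
\|a_A\|\le\|a_B\|+\|e_A\|+\|e_B\|\le\|a_B\|+\sqrt{2\nu}.
\]
Since $\|a_B\|^2\le W$, we obtain
\begin{align*}
\|f-p\|^2&=\|e_K\|^2+W+\|a_A\|^2-\|a_B\|^2\\
&\le W+3\nu+2\sqrt{2\nu W}\le(1+\gamma)(\opt+\mu)+5\nu/\gamma.
\end{align*}
Theorem~\ref{thm:phase1} gives $\E[\Lambda]\le41\,\opt+8\eps$. With Theorem~\ref{thm:phase2} and Lemma~\ref{lem:median}, this implies
\[
\E\|f-p\|^2\le\opt+O(\gamma\,\opt+\eps).
\]

The three phases use $O(m\ell)$ classical examples and $T'=144k\ell+m\ell$ Fourier samples. By Lemma~\ref{lem:sample} and the Chernoff bound, $4T'$ quantum examples supply these Fourier samples except with probability $e^{-T'/4}\le\eps$. In that exceptional case we output $p=0$, which adds at most $\eps$ to the expected error. Dividing $\gamma$ and $\eps$ by a suitable constant gives Eq.~\eqref{eq:goal}.

It remains to check the running time. All lists, loops and calls to Lemma~\ref{lem:GL} have polynomial size. Every estimate is a difference or sum of averages of small integers. The square roots in Phase~1 cancel in $\langle v_t,\Phi(x)\rangle$, and each $u_t(x)$ is a product of at most $m\ell+1$ short rationals. So all numbers have polynomially many bits.
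\end{proof}

\subsection{Lower bounds on learning sparse approximations}\label{sec:lower}

Let $d=\log k_0\ge1$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}, part 1]
Let $f$ be a uniformly random Boolean function of the first $d$ variables, so $\opt_k(f)=0$. Fix $x$, and fix the values of $f$ on all $d$-bit prefixes except that of $x$. The two remaining possibilities are equally likely. Their $T$-copy states have inner product $s=(1-1/k_0)^T\ge4^{-T/k_0}$. By Helstrom's bound~\cite{Hel}, any guess between two such states is wrong with probability at least $\frac12(1-\sqrt{1-s^2})\ge s^2/4$. Applying this to the guess $\sign p(x)$ gives
\[
\eps\ge\E\|f-p\|^2\ge\E[\dist(f,\sign p)]\ge\tfrac14\cdot16^{-T/k_0}.
\]
The claim follows because $k_0\ge k/2$.
\end{proof}

For part 2 we take the subspace indicators used for the lower bounds in~\cite{HR,ACLPW}, and keep only a random $\Theta(\gamma)$-fraction of the subspace. The learner must still find the subspace, but the part of an example that reveals it has squared norm only $O(\gamma^2/k)$.

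\begin{proof}[Proof of Theorem~\ref{thm:lower}, part 2]
For $\gamma>1/20$ the claim follows from part 1. So let $\gamma\le1/20$, and suppose that $T\le k_0d/(400\gamma^2)$. In this proof, $O(\cdot)$ and $o(\cdot)$ refer to $N=2^n\to\infty$ with $k$ and $\gamma$ fixed.

Put $\beta=10\gamma$ and $\delta=\beta/k_0$. Choose a uniformly random $d$-dimensional subspace $U\subseteq\mathbb F_2^n$. Let $A$ contain each point of $U^\perp$ independently with probability $\beta$, and let $f=1-2\cdot\one_A$. Then
\[
f=(1-2\delta)+g+\xi,\qquad g=-2\delta\sum_{S\in U\setminus\{0\}}\chi_S,\qquad\xi=-2(\one_A-\beta\one_{U^\perp}).
\]
Given $U$, the values $\xi(x)\in[-2,2]$ are independent and have mean zero. By Hoeffding's inequality and a union bound, $\max_S|\widehat\xi(S)|\le N^{-1/3}$ with probability $1-o(1)$. We call this the \emph{typical} case. Say that the learner \emph{finds} $U$ if the Fourier support of $p$ contains a basis of~$U$.

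\medskip\noindent\emph{The learner finds $U$ with probability at least $3/4-o(1)$.}
In the typical case $\opt_k(f)\le\|f-1\|^2=4\delta+o(1)$. Since $\eps\le\gamma\delta$, the nonnegative excess $\|f-p\|^2-\opt_k(f)$ has expectation at most $5\gamma\delta+o(1)$. If the learner does not find $U$, then $p$ omits at least $k_0/2$ non-zero elements of $U$. Each of these has squared coefficient $4\delta^2+o(1)$, while any $k$ indices outside $U$ have total weight $o(1)$. As $|U|\le k$, the excess is then at least $2k_0\delta^2-o(1)=20\gamma\delta-o(1)$. Now apply Markov's inequality.

\medskip\noindent\emph{The learner finds $U$ with probability at most $1/2+o(1)$.}
Let $M_U$ be the POVM element for finding $U$. A set of $k$ indices contains bases of at most $k^d$ subspaces of dimension $d$, so
\[
0\preceq M_U\preceq I\qquad\text{and}\qquad\sum_UM_U\preceq k^dI.
\]
After a Hadamard gate on the label, an example is the vector $\phi_0+\phi_1+\phi_2$, where
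\[
\phi_1=\frac1{\sqrt{2N}}\sum_xg(x)\ket{x,1},\qquad
\phi_2=\frac1{\sqrt{2N}}\sum_x\xi(x)\ket{x,1},
\]
and $\phi_0$ has norm at most $1$ and does not depend on $U$ or $A$. We have $\|\phi_1\|^2\le2\beta^2/k_0\le1$. Expand the state of $T$ examples as $\sum_{\pi\in\{0,1,2\}^T}\phi_\pi$, with $\phi_\pi=\phi_{\pi_1}\otimes\dots\otimes\phi_{\pi_T}$. For a vector $\Psi$ depending on $(U,A)$, define the seminorm
\[
\|\Psi\|_M=\big(\E_{U,A}\langle\Psi,M_U\Psi\rangle\big)^{1/2}.
\]
The probability of finding $U$ is $\|\sum_\pi\phi_\pi\|_M^2$.

First let $\Psi$ be the sum of the $\phi_\pi$ for which $\pi$ has at least $d$ ones. In the typical case the pairwise inner products of $\phi_0,\phi_1,\phi_2$ are $o(1)$, and their squared norms sum to $1+o(1)$. So, up to $o(1)$, $\|\Psi\|^2$ is the probability that a binomial variable with parameters $T$ and $\|\phi_1\|^2$ is at least $d$. The atypical case contributes $o(1)$, since all norms are $O(1)$. By Markov's inequality,
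\[
\|\Psi\|_M^2\le\frac{2T\beta^2}{k_0d}+o(1)\le\frac12+o(1).
\]

Now fix a $\pi$ with $i<d$ ones and $j$ twos. Obtain $\phi'$ from $\phi_2^{\otimes j}$ by deleting the basis terms in which some $x$ occurs twice, and let $\phi'_\pi$ be $\phi_\pi$ with $\phi'$ in place of $\phi_2^{\otimes j}$. Each amplitude of $\phi_2$ has absolute value at most $\sqrt{2/N}$, so $\|\phi_\pi-\phi'_\pi\|^2=O(1/N)$.

Given $U$, an entry of the matrix $\E_A[\phi'\phi'^*]$ vanishes unless its column tuple is a permutation of its row tuple, because the $\xi(x)$ are independent with mean zero. Each row therefore has at most $j!$ non-zero entries, each of absolute value at most $(2/N)^j$. So this matrix has operator norm at most $j!(2/N)^j$. Up to the order of the registers,
\[
\E_A[\phi'_\pi\phi'^*_\pi]\preceq\Sigma_\pi:=j!\,(2/N)^j\,(\phi_0\phi_0^*)^{\otimes(T-i-j)}\otimes I_{2N}^{\otimes(i+j)}.
\]
The matrix $\Sigma_\pi$ does not depend on $U$, and its trace is $O(N^i)$. There are at least $2^{d(n-d)}$ choices of $U$, as one sees by counting graphs of linear maps. Hence
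\[
\|\phi'_\pi\|_M^2\le\frac{k^d\,\Tr\Sigma_\pi}{2^{d(n-d)}}=O(N^{i-d})=o(1),
\]
and so $\|\phi_\pi\|_M=o(1)$. There are at most $3^T=O(1)$ such $\pi$, so the triangle inequality gives the bound $1/2+o(1)$.

\medskip
For large $n$ the two bounds contradict each other. Therefore $T>k_0d/(400\gamma^2)$.
\end{proof}

\section{Exact learning from a corrupted truth table}\label{sec:exact}

We return to the problem of~\cite{ACLPW}, but now the examples come from a function $f$ that is only close to the sparse concept $c$. The original problem is the case $f=c$.

\begin{theorem}\label{thm:exact}
Fix a constant $\lambda\in(0,1]$, and let $k\ge2$. Suppose $c:\cube\to\pmo$ is $k$-Fourier-sparse, and $f$ is any Boolean function with
\[
\dist(f,c)\le\frac{1-\lambda}{2k_0}.
\]
From $O(k\log k)$ uniform quantum examples of $f$ one can compute the Fourier expansion of $c$ in time $\poly(n,k)$, with probability at least $2/3$.
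\end{theorem}

\begin{proof}
The assumption gives $|a_S-\widehat c(S)|\le(1-\lambda)/k_0$ for every $S$, and $\opt\le\|f-c\|^2\le4/k$. Run the three phases with a small constant $\gamma$ and with $\eps=2^{-\ell}\in(\gamma/(2k),\gamma/k]$. This uses $O(k\log k)$ examples. Theorems~\ref{thm:phase1} and~\ref{thm:phase2} and Lemma~\ref{lem:median} give $\E[\mu+\nu]=O(\gamma/k)$. So if $\gamma$ is small enough in terms of $\lambda$, then with probability at least $0.9$ we obtain enough Fourier samples and
\[
\mu+\nu\le\frac{\lambda^2}{16k}.
\]
Assume that this happens. Set $b_S=0$ for $S\notin L$. Then $\sum_{S\in J}(b_S-a_S)^2\le\mu+\nu$ for every set $J$ of at most $k$ indices.

Round each $b_S$ to a nearest multiple $\tilde b_S$ of $2/k_0$, and call $S$ \emph{wrong} if $\tilde b_S\ne\widehat c(S)$. By Lemma~\ref{lem:gran}, a wrong $S$ satisfies $|b_S-\widehat c(S)|\ge1/k_0$ and $|\tilde b_S-\widehat c(S)|\le2|b_S-\widehat c(S)|$. Hence
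\[
|b_S-a_S|\ge|b_S-\widehat c(S)|-\frac{1-\lambda}{k_0}\ge\lambda|b_S-\widehat c(S)|\ge\frac\lambda2|\tilde b_S-\widehat c(S)|.
\]
For every set $J$ of at most $k$ wrong indices, Cauchy--Schwarz now gives
\[
\sum_{S\in J}|\tilde b_S-\widehat c(S)|\le\frac2\lambda\sqrt{k(\mu+\nu)}\le\frac12.
\]
Each term on the left is at least $2/k$. So there are fewer than $k$ wrong indices, and we may take $J$ to be all of them. The function $\tilde c=\sum_{S\in L}\tilde b_S\chi_S$ is therefore within $1/2$ of $c$ at every point, and $c=\sign\tilde c$.

The learner can now evaluate $c$ on its own. It lists the Fourier support of $c$ by Lemma~\ref{lem:GL} with $\theta=1/k$. It then estimates each listed coefficient to within $1/(2k)$ by random sampling, and rounds to a multiple of $2/k_0$. This takes polynomial time and no further examples, and can be made to fail with probability at most $0.1$.
\end{proof}

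The radius cannot be improved. Two functions of the first $\log k_0$ variables that differ on one prefix are both $k$-Fourier-sparse, and their distance is $1/k_0$. If $n>\log k_0$, some $f$ is at distance exactly $1/(2k_0)$ from each of them. The number of examples cannot be improved either, since $\Omega(k\log k)$ are needed even when $f=c$~\cite{ACLPW,Ye}.

\section{Future work}

We leave two questions open.
\begin{itemize}
\item What is the exact sample complexity when $\gamma$ is small and $\eps$ is much larger than $\gamma^2/k$? Part~2 of Theorem~\ref{thm:lower} does not cover this range.
\item Can the running time in Theorem~\ref{thm:exact} be reduced to $\widetilde O(nk)$, which is roughly the size of the output?
\end{itemize}

\end{document}
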